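# Semi-functional partial linear regression when the curve is measured with error: minimax rates and the exact root-$n$ threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the semi-functional partial linear model when both covariates, the vector and the curve, are observed with additive error. For projection semi-metrics and ordinary smooth errors, we give a necessary and sufficient condition for root-$n$ estimation of the linear coefficient, with no smoothness assumption on the latent density. Above this threshold we construct an asymptotically normal estimator. Below it we find the minimax rate, with one low-smoothness range requiring the latent density to be known. For Gaussian curves, Gaussian errors and the full Hilbert norm, the minimax rate is a power of $\log n$ that depends on neither covariance operator.

## 1 Introduction

Functional data are recorded by instruments, so the curve that is analysed is seldom the curve that acts on the response. This is a serious matter when the curve is a confounder.

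The Semi-Functional Partial Linear (SFPL) model of Aneiros-Pérez and Vieu (2006) is
$$Y=X^\top\beta_0+m(\mathcal X)+\varepsilon,\qquad \mathbb E(\varepsilon\mid X,\mathcal X)=0, \tag{1}$$
where $X\in\mathbb R^p$ and $\mathcal X$ lies in a separable Hilbert space $\mathcal H$. Write $g(\mathcal X)=\mathbb E(X\mid\mathcal X)$. We suppose that the covariates are seen only through
$$W=X+U,\qquad \mathcal Z=\mathcal X+\mathcal V. \tag{2}$$
Here $U$, $\mathcal V$ and $(X,\mathcal X,Y)$ are independent. The error $U$ is centred with known covariance $\Sigma_{uu}$, possibly zero, and the law of $\mathcal V$ is known.

The case $\mathcal V=0$ was treated by Liang et al. (1999) for scalar $\mathcal X$. For curves, Zhu et al. (2020) used kernel weights and Novo et al. (2024) used $k$NN weights. Novo et al. conclude that measurement error changes the limiting covariance but not the rates. All these estimators need exact distances between the curves, and noisy distances make them inconsistent. For instance, take independent Gaussian scalars $\mathcal X,\eta,\varepsilon,\mathcal V$, with $X=\mathcal X+\eta$ and $Y=\mathcal X+\varepsilon$. Then $\beta_0=0$, but adjusting for $\mathcal Z$ gives the slope $v/(v+\operatorname{Var}\eta)$, where $v=\operatorname{Var}(\mathcal X\mid\mathcal Z)$.

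Much less is known when $\mathcal V\ne0$. For scalar $\mathcal X$, Liang (2000) and Zhu and Cui (2003) gave sufficient conditions for asymptotic normality. As far as we know, such results need either independent covariates or a smooth latent density, and no lower bound for $\beta_0$ reflects the error. Estimation of a regression function alone was studied by Fan and Truong (1993) and, in Banach spaces, by Guha Niyogi and Dey (2026).

This paper determines how well $\beta_0$ can be estimated in (1)–(2). Suppose first that $m$ depends on $d$ scores of the curve, that $m$ and $g$ have smoothness $\alpha$ and $\gamma$, and that the error in the scores is ordinary smooth of order $\nu$. We prove that root-$n$ estimation is possible **if and only if**
$$\min(\alpha,\gamma)\ge\nu\qquad\text{and}\qquad\alpha+\gamma\ge2\nu+d/2. \tag{3}$$
Suppose next that $\mathcal X$ and $\mathcal V$ are Gaussian and that $m$ and $g$ are Hölder functions of the whole curve. The minimax rate is then $(\log n)^{-(\alpha+\gamma)/2}$, in infinite dimension as in dimension one.

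The closest results concern other models. Without measurement error, the threshold $\alpha+\gamma=d/2$ goes back to Bickel and Ritov (1988) and Robins et al. (2008, 2009). For $\alpha=\gamma$, our exponent agrees with that of quadratic functionals in deconvolution (Butucea 2007) and instrumental regression (Breunig and Chen 2021). Our problem differs in three ways: the relevant functional has a rough latent density in its denominator, unequal smoothness creates a further regime, and the lower bound must respect the constancy of the slope.

We borrow double cross-fitting from Newey and Robins (2018), the expansion around an estimated Gram matrix from Liu et al. (2017), and the use of close pairs from Robins et al. (2008). The deconvolved functions below are analogous to the bridge functions of proximal inference (Cui et al. 2024).

Section 2 constructs the estimators and Section 3 lists the assumptions. The results are in Section 4 and some comments follow in Section 5. The Appendix contains the lemmas and proofs.

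## 2 The estimators

The sample consists of $n$ iid observations, with empirical mean $\mathbb P_n$. For linear combinations $A,A'$ of the coordinates of $(Y,W)$, put $\Psi(A,A')=\mathbb E\operatorname{Cov}(A,A'\mid\mathcal X)$. With $\mathbf B=\mathbb E\operatorname{Var}(X\mid\mathcal X)$, we have $\Psi(W,W^\top)=\mathbf B+\Sigma_{uu}$ and $\Psi(W,Y)=\mathbf B\beta_0$. Any bilinear estimator $\widehat\Psi$ therefore gives an attenuation-corrected estimator
$$\widehat\beta=\{\widehat\Psi(W,W^\top)-\Sigma_{uu}\}^{-1}\widehat\Psi(W,Y).$$
Inverses of singular matrices are set to zero. When the inverse exists, and with $R=Y-W^\top\beta_0$,
$$\widehat\beta-\beta_0=\{\widehat\Psi(W,W^\top)-\Sigma_{uu}\}^{-1}(\widehat\Psi-\Psi)(W,R). \tag{4}$$
Note that $\mathbb E(W\mid\mathcal X)=g(\mathcal X)$ and $\mathbb E(R\mid\mathcal X)=m(\mathcal X)$.

### 2.1 Projection semi-metrics

A projection semi-metric compares curves through $d$ fixed scores (Ferraty and Vieu 2006). Let $T$, $V$ and $Z=T+V$ be the score vectors of $\mathcal X$, $\mathcal V$ and $\mathcal Z$. In this setting $T$ replaces $\mathcal X$ in all the definitions above, and the data are $(Y_i,W_i,Z_i)$. We assume that $T$ has a density $f$ on $Q=[0,1]^d$, and write $\varphi(\omega)=\mathbb Ee^{\mathrm i\omega^\top V}$.

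Let $H^s=H^s(Q)$ be the $L^2$-Sobolev space. Let $\mathcal E$ be Stein's (1970) extension operator from $Q$ to $\mathbb R^d$, which is bounded on $L^\infty$ and on every $H^s$, $s\ge0$. With $\mathcal F$ the Fourier transform, define
$$\mathcal Dw=\mathcal F^{-1}(\mathcal F\mathcal Ew/\varphi).$$
Then $\mathcal Dw(Z)$ is unbiased for $w(T)$, and
$$\phi_{w,w'}=AA'-A\,\mathcal Dw'(Z)-A'\,\mathcal Dw(Z)+\mathcal D(ww')(Z)$$
is unbiased for $\{A-w(T)\}\{A'-w'(T)\}$.

Let $\mathcal S$ be the tensor-product splines on $Q$ of degree $r$ and class $C^{r-1}$, with uniform mesh $1/K$. Let $\mathbf b=(b_j)$ be the B-spline basis multiplied by $K^{d/2}$, and put $G=\mathbb E\,\mathbf b(T)\mathbf b(T)^\top$.

**The main estimator.** Divide the sample into equal folds numbered $0,\dots,2J+1$, discarding at most $2J+1$ observations. Let $\widehat u_l(A)$ and $\widehat G_l$ be the means of $A\,\mathcal D\mathbf b(Z)$ and $\mathcal D(\mathbf b\mathbf b^\top)(Z)$ over fold $l$. Starting from $\theta_0=0$, compute
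$$\theta_l=\theta_{l-1}+\widehat G_0^{-1}\{\widehat u_l(A)-\widehat G_l\theta_{l-1}\},\qquad l=1,\dots,J, \tag{5}$$
and set $\widehat a=\theta_J^\top\mathbf b$. Each step shrinks the bias caused by not knowing $f$. Construct $\widehat a'$ from $A'$ in the same way, with the same $\widehat G_0$ and folds $J+1,\dots,2J$. Average $\phi_{\widehat a,\widehat a'}$ over the last fold. The mean of this statistic over the cyclic shifts of the folds is $\widehat\Psi_1$, which yields $\widehat\beta_1$.

**A close-pair estimator.** Let $\Lambda\ge0$ be smooth, even and compactly supported, with $\Lambda(0)>0$. Put $\Lambda_K=K^d\Lambda(K\cdot)$, $\widetilde\Lambda=\mathcal F^{-1}(\mathcal F\Lambda_K/|\varphi|^2)$ and $\widetilde\Lambda_{ij}=\widetilde\Lambda(Z_i-Z_j)$. Define
$$\widehat\beta_2=\Big[\sum_{i<j}\widetilde\Lambda_{ij}\{(W_i-W_j)^{\otimes2}-2\Sigma_{uu}\}\Big]^{-1}\sum_{i<j}\widetilde\Lambda_{ij}(W_i-W_j)(Y_i-Y_j).$$
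In expectation, these weights select pairs whose unobserved scores are close.

**Known density.** If $f$ is known, split the sample into two halves and obtain $\widehat\beta_3$ from
$$\widehat\Psi_3(A,A')=\mathbb P_n(AA')-\widehat u_1(A)^\top G^{-1}\widehat u_2(A').$$

### 2.2 The Hilbert norm

Now let $\mathcal V$ be a centred Gaussian element of $\mathcal H$. Fix $h>0$ and an orthonormal basis. For $\chi$ in the complexification of $\mathcal H$, let
$$\Phi(\chi)=\big(\chi^k/(h^{|k|}\sqrt{k!})\big)_k,$$
where $k$ runs over finitely supported multi-indices. Thus $|\Phi(\chi)|^2=\exp(\|\chi\|^2/h^2)$. The functions $\theta^\top\Phi$, with norm $|\theta|_{\ell^2}$, form the reproducing kernel space $\mathbb F$ of $\exp(\langle\chi,\chi'\rangle/h^2)$. This space does not depend on the basis.

Following Stefanski (1989), draw independent copies $\mathcal V'_j$ of $\mathcal V$ and put $\Phi_j=\Phi(\mathcal Z_j+\mathrm i\mathcal V_j')$. Define
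$$\widehat u(A)=\frac1n\sum_jA_j\operatorname{Re}\Phi_j,\qquad \widehat G=\frac1n\sum_j\operatorname{Re}(\Phi_j\Phi_j^\top).$$
With $\widehat G_+$ the positive part of $\widehat G$, we obtain $\widehat\beta_4$ from
$$\widehat\Psi_4(A,A')=\mathbb P_n(AA')-\widehat u(A)^\top(\widehat G_++n^{-1/2}I)^{-1}\widehat u(A').$$

## 3 Technical assumptions

Fix $\alpha,\gamma,\nu>0$, a constant $L\ge p^2+2$, and the error laws, with $\mathbb E|U|^4<\infty$.

**(A1)** $|\beta_0|\le L$, $\ \mathbb E(|X|^4+Y^4)\le L$ and $\mathbf B\succeq L^{-1}I$.

For projection semi-metrics we use the next four conditions.

**(A2)** $L^{-1}\le f\le L$ on $Q$, and $\mathbb E(|X|^4+Y^4\mid T)\le L$.

**(A3)** $\|m\|_{H^\alpha}\le L$ and $\max_j\|g_j\|_{H^\gamma}\le L$.

**(A4)** $|\varphi(\omega)|\ge c(1+|\omega|)^{-\nu}$ for some $c>0$.

**(A5)** $V$ consists of one or more independent blocks, with positive orders $\nu_b$ summing to $\nu$. The characteristic function of block $b$ is $O((1+|\omega|)^{-\nu_b})$. Its density $f_b$ is bounded away from zero on compact sets. Outside some compact set, $f_b$ is of class $C^{\lceil\nu_b\rceil}$ and its derivatives up to that order are bounded in modulus by $Cf_b$.

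For the Hilbert norm we use the next two.

**(A6)** $\mathcal X$ is Gaussian, with unknown mean and covariance, and $\mathbb E\|\mathcal X\|^2\le L$.

**(A7)** $\alpha,\gamma\le1$, and $m$ and the $g_j$ are Hölder on $\mathcal H$ with constant $L$ and exponents $\alpha$ and $\gamma$, respectively.

Let $\mathcal P$ be the class of models satisfying (A1)–(A3), and $\mathcal G$ the class satisfying (A1), (A6) and (A7).

**Remark 3.1.** The density $f$ need not be continuous. The upper bounds use (A4), and the lower bound uses (A5). Both hold for multivariate Laplace errors ($\nu=2$) and for independent Laplace errors on the scores ($\nu=2d$).

## 4 Asymptotic results

Put
$$\kappa=2\nu+\max\{\alpha+\gamma+d/2,\ 2\alpha,\ 2\gamma\},\qquad r_n=\max\{n^{-1/2},\ n^{-(\alpha+\gamma)/\kappa}\}.$$

**Theorem 4.1.** *Assume (A4) and (A5).*

*(i) There is $c>0$ such that, for large $n$,*
$$\inf_{\widetilde\beta}\sup_{P\in\mathcal P}P(|\widetilde\beta-\beta_0|\ge cr_n)\ge1/4 .$$
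*This remains true if $X$ is observed exactly and $T$ is known to be uniform.*

*(ii) Take $K=\lceil n^{1/\kappa}\rceil$, an integer $r>\max(\alpha,\gamma,\nu+d/2)$ and a sufficiently large fixed $J$. Uniformly over $\mathcal P$, the estimation error is $O_P(r_n)$*

- *for $\widehat\beta_1$, if $\alpha+\gamma>d/2$;*
- *for $\widehat\beta_2$, if $\alpha+\gamma\le d/2$ and $\alpha,\gamma\le1$;*
- *for $\widehat\beta_3$, which uses $f$, for all $\alpha,\gamma,d$.*

*(iii) In every dimension, with $f$ unknown, an estimator that is uniformly root-$n$ consistent over $\mathcal P$ exists if and only if (3) holds.*

*(iv) Suppose both inequalities in (3) are strict. Take $K=\lceil(n/\log n)^{1/(4\nu+d)}\rceil$ and fixed integers $r>\nu+d/2$ and $J\ge3(4\nu+d)/(2\nu)$. These choices do not involve $\alpha$ or $\gamma$. For each $P\in\mathcal P$,*
$$\sqrt n(\widehat\beta_1-\beta_0)\to N(0,\mathbf B^{-1}\Gamma\mathbf B^{-1})$$
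*in distribution, where*
$$\Gamma=\operatorname{Var}\{WR-W\mathcal Dm(Z)-R\,\mathcal Dg(Z)+\mathcal D(gm)(Z)\}.$$
*The sample covariance of the terms averaged in $\widehat\Psi_1(W,Y-W^\top\widehat\beta_1)$ is consistent for $\Gamma$.*

**Remark 4.2.** Without measurement error, the root-$n$ condition involves only $\alpha+\gamma$. Here, if $\alpha<\nu$, no finite smoothness of $g$ restores the parametric rate. For $\alpha=\gamma$ the threshold is $\nu+d/4$, whereas multiplying two Fan–Truong rates would require smoothness above $\nu+d/2$. With one score and Laplace error, $\alpha=\gamma=1$ gives the rate $n^{-4/13}$ and $\alpha=\gamma=2$ gives $n^{-8/17}$. Root-$n$ estimation begins at $\alpha=\gamma=9/4$.

**Theorem 4.3.** *Let $\mathcal V$ be centred Gaussian, and fix $h^2\ge32\max(L,\mathbb E\|\mathcal V\|^2)$.*

*(i) Uniformly over $\mathcal G$, $\ \widehat\beta_4-\beta_0=O_P\{(\log n)^{-(\alpha+\gamma)/2}\}$.*

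*(ii) Fix any law satisfying (A6) under which $\mathcal X$ is not almost surely a function of $\mathcal Z$. Over the models of $\mathcal G$ with this law, the lower bound of Theorem 4.1(i) holds with $(\log n)^{-(\alpha+\gamma)/2}$ in place of $r_n$.*

*(iii) Let $\mathcal X$ have any law with $\mathbb E\exp(4\|\mathcal X\|^2/h^2)<\infty$. If (A1) holds and $m,g_1,\dots,g_p\in\mathbb F$, then $\widehat\beta_4-\beta_0=O_P(n^{-1/2})$.*

**Remark 4.4.** Theorem 4.3 needs no small-ball or entropy condition, and $\widehat\beta_4$ does not depend on $\alpha$ or $\gamma$. The error covariance may also be unknown if each curve is recorded twice with iid errors. One takes the average as $\mathcal Z$ and the half-difference as $\mathcal V'$, as in Stefanski et al. (2005), and the proof is unchanged. All our rates persist if $\Sigma_{uu}$ is replaced by a root-$n$ consistent estimator.

## 5 Concluding comments

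Error in the curve, unlike error in the linear covariate, changes the attainable rate for $\beta_0$. One case of the rate problem remains open: $f$ unknown, $\alpha+\gamma\le d/2$ and $\max(\alpha,\gamma)>1$. It occurs only for $d\ge3$ and does not affect criterion (3). Rough designs are delicate in such ranges even without measurement error; see Aronow and Lopatto (2026) on variance estimation. We do not claim that the covariance in Theorem 4.1(iv) is efficient.

## A Appendix: Proofs

Constants $c,C$ depend only on the fixed parameters and the error laws, and $O_P$ bounds are uniform over the class concerned. We write $a,a'$ for the regression functions of $A,A'\in\{R,W_1,\dots,W_p\}$, where $W_j$ denotes a coordinate of $W$ in this list. Their smoothness indices are $s,s'\in\{\alpha,\gamma\}$. The inner product of $L^2(P_{\mathcal X})$ is $\langle\cdot,\cdot\rangle_P$.

### A.1 Technical lemmas

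Lemmas A.1–A.5 concern Section 2.1. They assume (A1)–(A4), $r>\nu+d/2$ and $s,s'\le r$. In particular, $a$ and $a'$ are bounded. Let $\mathcal S_2\supset\mathcal S$ be the span of products of two elements of $\mathcal S$.

**Lemma A.1** (Schumaker 2007; Kato and Ponce 1988). *Let $0\le t\le r$.*

*(a) $\|\theta^\top\mathbf b\|_2\asymp|\theta|$, $\ b_j\ge0$, $\ \sum_jb_j=K^{d/2}$, $\ \int b_j\le K^{-d/2}$, and $b_jb_k=0$ when $|j-k|_\infty>r$.*

*(b) $\|w\|_{H^t}\le CK^t\|w\|_2$ for $w\in\mathcal S_2$.*

*(c) Each $w\in H^r$ has an approximant $\bar w\in\mathcal S$, the same for all $t$, with $\|w-\bar w\|_{H^t}\le CK^{t-r}\|w\|_{H^r}$.*

*(d) $\|ww'\|_{H^t}\le C(\|w\|_\infty\|w'\|_{H^t}+\|w'\|_\infty\|w\|_{H^t})$.*

Part (b) is Markov's inequality on each cell followed by interpolation. Part (d) is transferred from $\mathbb R^d$ by $\mathcal E$.

**Lemma A.2.** *Let $F$ be a function of $(Y,W)$ with $\mathbb E(F^2\mid T)\le C$. For $w\in H^\nu$,*
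$$\mathbb E\{F\,\mathcal Dw(Z)\}=\mathbb E\{Fw(T)\},\qquad \mathbb E\{F\,\mathcal Dw(Z)\}^2\le C\|w\|_{H^\nu}^2.$$
*For $w\in\mathcal S_2$, also $\|\mathcal Dw\|_\infty\le CK^{\nu+d/2}\|w\|_2$.*

*Proof.* Plancherel's theorem and (A4) give $\|\mathcal Dw\|_2\le C\|w\|_{H^\nu}$. Taking Fourier transforms shows that $\mathbb E\,\mathcal Dw(t+V)=w(t)$ for almost every $t\in Q$. The first two claims follow because $V$ is independent of $(F,T)$ and the density of $Z$ is at most $L$. By Cauchy–Schwarz,
$$\|\mathcal Dw\|_\infty^2\le C\int|\mathcal F\mathcal Ew|^2(1+|\omega|/K)^{2r}d\omega\int\frac{(1+|\omega|)^{2\nu}}{(1+|\omega|/K)^{2r}}d\omega .$$
The first integral is $O(\|w\|_2^2)$ by Lemma A.1(b), and the second is $O(K^{2\nu+d})$. $\Box$

Put $u=\mathbb E\{A\mathbf b(T)\}$ and $\theta^*=G^{-1}u$. Then $a_K=\theta^{*\top}\mathbf b$ is the $L^2(P_T)$ projection of $a$ on $\mathcal S$. For a matrix, $\|\cdot\|_{\rm row}$ denotes the largest absolute row sum.

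**Lemma A.3.** *We have $\|a-a_K\|_2\le CK^{-s}$, $\ \|a_K\|_\infty\le C$, and $\|a_K\|_{H^t}\le C(1+K^{t-s})$ for $0\le t\le r$.*

*Proof.* Let $w$ be $\mathcal Ea$ with its frequencies above $K$ removed. Then $\|a-w\|_2\le CK^{-s}$ and $\|w\|_{H^t}\le C(1+K^{t-s})$. Lemma A.1(c) gives $\|w-\bar w\|_{H^t}\le CK^{t-s}$. By the projection property and (A2), both $\|a-a_K\|_2$ and $\|a_K-\bar w\|_2$ are $O(K^{-s})$. Applying Lemma A.1(b) to $a_K-\bar w$ proves the third claim.

For the second claim we use the decay of inverses of band matrices (Demko et al. 1984). The eigenvalues of $G$ lie in a fixed interval $[c_1,C_1]\subset(0,\infty)$, so
$$G^{-1}=C_1^{-1}\sum_{k\ge0}(I-G/C_1)^k.$$
The $k$th term has $O((k+1)^d)$ nonzero entries per row, each of modulus at most $(1-c_1/C_1)^k$. Hence $\|G^{-1}\|_{\rm row}\le C$. Since $|u|_\infty\le CK^{-d/2}$, we obtain $|\theta^*|_\infty\le CK^{-d/2}$ and $\|a_K\|_\infty\le C$. $\Box$

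**Lemma A.4.** *Suppose $K^{2\nu+d}\le Cn^{1-\delta}$ with $\delta>0$, and fix $J\ge3/\delta$. On an event determined by fold $0$, whose probability tends uniformly to one, the conditional expectation $\mathbb E_0$ given that fold satisfies*
$$\mathbb E_0(\theta_J-\theta^*)^{\otimes2}\preceq CK^{2\nu}n^{-1}I.$$

*Proof.* The matrix $\widehat G_0$ is symmetric and has the band structure of $G$. We have $\|b_jb_k\|_2\le CK^{d/2}$. By Lemmas A.1 and A.2, each entry of $\widehat G_0$ is therefore an unbiased average of variables with variance $O(K^{2\nu+d})$ and modulus $O(K^{\nu+d})$. Bernstein's inequality and a union bound give $\|\widehat G_0-G\|_{\rm row}\le n^{-\delta/3}$ with probability tending to one.

Work on this event. The argument of Lemma A.3 bounds $\widehat G_0^{-1}$ in both the row and the operator norm. Thus $M=\widehat G_0^{-1}(\widehat G_0-G)$ is $O(n^{-\delta/3})$ in both norms. Recursion (5) reads
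$$\theta_l-\theta^*=M(\theta_{l-1}-\theta^*)+\widehat G_0^{-1}\xi_l,\qquad \xi_l=\widehat u_l-u-(\widehat G_l-G)\theta_{l-1},$$
where the $\xi_l$ are martingale differences. Hence $\mathbb E_0\theta_l=\theta^*-M^l\theta^*$. In particular, $\|\mathbb E_0\theta_l^\top\mathbf b\|_\infty\le C$ and $|\mathbb E_0\theta_J-\theta^*|\le C/n$.

It remains to show by induction that $\operatorname{Var}_0\theta_l\preceq CK^{2\nu}n^{-1}I$. This is trivial for $l=0$. If it holds for $l-1$, then $|\mathbf b|^2\le K^d$ gives
$$\sup_t\mathbb E_0\{\theta_{l-1}^\top\mathbf b(t)\}^2\le C(1+K^{2\nu+d}/n)\le C.$$
For any vector $x$, Lemmas A.1(b) and A.2 now give
$$\mathbb E_0(x^\top\xi_l)^2\le\frac{CK^{2\nu}}n\int_Q(x^\top\mathbf b)^2\{1+\mathbb E_0(\theta_{l-1}^\top\mathbf b)^2\}\le\frac{CK^{2\nu}}n|x|^2.$$
The recursion then gives the bound for $l$. As $J$ is fixed, the constants stay bounded. $\Box$

**Lemma A.5.** *Under the conditions of Lemma A.4,*
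$$(\widehat\Psi_1-\Psi)(A,A')=(\mathbb P_n-\mathbb E)\phi_{a_K,a'_K}+O_P(K^{-s-s'}+K^{2\nu+d/2}/n).$$

*Proof.* It suffices to treat one cyclic shift, on the event of Lemma A.4. Put $e=\widehat a-a_K$ and $e'=\widehat a'-a_K'$. Given fold $0$, these are independent elements of $\mathcal S$. By Lemma A.2 and orthogonality, the mean of $\phi_{\widehat a,\widehat a'}$ at a fresh observation is
$$\Psi(A,A')+\langle a-a_K,a'-a_K'\rangle_P+\langle e,e'\rangle_P .$$
The middle term is $O(K^{-s-s'})$. If $S,S'$ are the second-moment matrices in Lemma A.4, then
$$\mathbb E_0\langle e,e'\rangle_P^2=\operatorname{tr}(GSGS')\le CK^{4\nu+d}/n^2.$$

Next, $\mathbb E_0e(t)^2$ and $\mathbb E_0e'(t)^2$ are at most $CK^{2\nu+d}/n\le C$ for every $t$. Since $a_K$ and $a_K'$ are bounded, Lemmas A.1(b) and A.2 give, at a fresh observation,
$$\mathbb E_0(\phi_{\widehat a,\widehat a'}-\phi_{a_K,a_K'})^2\le CK^{2\nu}\,\mathbb E_0\!\int_Q(e^2+e'^2+e^2e'^2)\le\frac{CK^{4\nu+d}}n. \tag{6}$$
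The centred mean of this difference over the last fold is therefore $O_P(K^{2\nu+d/2}/n)$. $\Box$

The mixture bound of Robins et al. (2009) uses perturbations with disjoint supports, a property that convolution destroys. The next lemma needs only operator norms.

**Lemma A.6.** *For $\lambda\in\{-1,1\}^N$ and $t\in[-1,1]$, let $p_{\lambda,t}=p_0+\sum_j\lambda_j(u_j+tv_j)$ be positive probability densities. Suppose that, in every space $L^2(1/p_{\lambda,t})$, the Gram matrices of $(u_j)$ and $(v_j)$ have operator norms at most $\iota_u/n$ and $\iota_v/n$, where $\iota_v\le\iota_u\le1$. Then the mixtures $\bar p_t=2^{-N}\sum_\lambda p_{\lambda,t}^{\otimes n}$ satisfy*
$$\|\bar p_1-\bar p_{-1}\|_1\le C(N\iota_u\iota_v)^{1/2}$$
*with an absolute constant $C$.*

*Proof.* For observations $o_1,\dots,o_n$, put $\Xi_j(\lambda)=\sum_iv_j(o_i)\prod_{i'\ne i}p_{\lambda,t}(o_{i'})$. Let $\lambda^j$ be $\lambda$ with its $j$th sign reversed. Averaging over uniform $\lambda$,
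$$\partial_t\bar p_t=\mathbb E_\lambda\sum_j\lambda_j\Xi_j(\lambda)=-\tfrac12\mathbb E_\lambda\Delta_\lambda,\qquad\Delta_\lambda=\sum_j\lambda_j\{\Xi_j(\lambda^j)-\Xi_j(\lambda)\}.$$

Fix $\lambda$ and $t$. We have $p_{\lambda^j,t}=p_{\lambda,t}+w_j$, where $w_j=-2\lambda_j(u_j+tv_j)$. The Gram matrix $\Gamma_w$ of $(w_j)$ has norm at most $16\iota_u/n$. Expand $\Delta_\lambda$, grouping terms by the set of observations that carry a factor $v_j$ or $w_j$. Different groups are orthogonal in $L^2(1/p_{\lambda,t}^{\otimes n})$, because $\int v_j=\int w_j=0$.

A set of size $k+1$, with $k\ge1$, contributes $k+1$ permutations of $\sum_j\lambda_jv_j\otimes w_j^{\otimes k}$. The squared norm of this tensor is
$$\lambda^\top(\Gamma_v\circ\Gamma_w^{\circ k})\lambda\le N\|\Gamma_v\|\|\Gamma_w\|^k,$$
by Schur's inequality for entrywise products. By Cauchy–Schwarz,
$$\|\Delta_\lambda\|_1^2\le\sum_{k\ge1}\binom n{k+1}(k+1)^2N\frac{\iota_v}n\Big(\frac{16\iota_u}n\Big)^k\le N\iota_v\sum_{k\ge1}\frac{k+1}{k!}(16\iota_u)^k\le CN\iota_u\iota_v.$$
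Integrating over $t$ finishes the proof. $\Box$

**Lemma A.7.** *Assume (A5), and let $f_V$ be the density of $V$. There is a function $q>0$ with the following properties.*

*(a) $f_V(z-t)\ge cq(z)$ for all $t\in Q$ and all $z$.*

*(b) Let $\psi\in C_c^\infty(0,1)$ be orthogonal to the polynomials of degree less than $\lceil\nu\rceil$. For $j\in\{0,\dots,K-1\}^d$, put $F_j(t)=\prod_l\psi(Kt_l-j_l)$. The Gram matrix of $(F_j*f_V)$ in $L^2(1/q)$ has norm at most $CK^{-2\nu-d}$.*

*Proof.* It is enough to treat one block. For several blocks, take the product of their functions $q$; the Gram matrix is then a Kronecker product.

Let $q=1$ on a large ball $\mathcal B$, and $q=f_V$ outside it. Since $\nabla\log f_V$ is bounded far from the origin, $f_V(z-t)\asymp f_V(z)$ for $z\notin\mathcal B$ and $t\in Q$. The lower bound on compact sets then completes (a).

Put $\ell=\lceil\nu\rceil$ and $F=\sum_jx_jF_j$, so that $\|F\|_2^2\le CK^{-d}|x|^2$. The vanishing moments give $F=\partial_1^\ell F_0$, where $F_0$ is supported in $Q$ and $\|F_0\|_2\le CK^{-\ell}\|F\|_2$. Interpolation between $L^2(\mathbb R^d)$ and $H^{-\ell}(\mathbb R^d)$ yields
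$$\int_{\mathcal B}(F*f_V)^2\le C\|F\|_{H^{-\nu}(\mathbb R^d)}^2\le CK^{-2\nu}\|F\|_2^2.$$
Outside $\mathcal B$, we have $|F*f_V|=|F_0*\partial_1^\ell f_V|\le C\|F_0\|_2f_V$. The integral of $(F*f_V)^2/q$ there is thus at most $CK^{-2\ell}\|F\|_2^2$. $\Box$

For Section 2.2, put $\rho=n^{-1/2}$ and
$$\mathcal A(a)=\min_{w\in\mathbb F}\{\|a-w\|_P^2+\rho\|w\|_{\mathbb F}^2\}.$$

**Lemma A.8.** *Over $\mathcal G$, $\ \mathcal A(a)\le C(\log n)^{-s}$.*

*Proof.* Let $\tau\ge1$ and $L'=L\tau^{(1-s)/2}$. The function $\bar a(\chi)=\inf_{\chi'}\{a(\chi')+L'\|\chi-\chi'\|\}$ is $L'$-Lipschitz, and $\|a-\bar a\|_\infty\le L\tau^{-s/2}$.

Use an eigenbasis of the covariance of $\mathcal X$, with coordinate means $\mu_j$ and variances $\sigma_j^2$. Omit the coordinates of zero variance. Expand $\bar a=\sum_kc_k\mathsf H_k$ in $L^2(P_{\mathcal X})$, where $\mathsf H_k(\chi)=\prod_j\mathsf h_{k_j}((\chi_j-\mu_j)/\sigma_j)$ and the $\mathsf h_l$ are the orthonormal Hermite polynomials. With $|k|_\sigma=\sum_jk_j/\sigma_j^2$,
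$$\sum_k|k|_\sigma c_k^2\le L'^2$$
(compare Adcock et al. 2024). Indeed, the conditional expectation of $\bar a$ given finitely many coordinates is $L'$-Lipschitz, and its mean squared gradient is the corresponding partial sum. Hence $w=\sum_{|k|_\sigma\le\tau}c_k\mathsf H_k$ satisfies $\|a-w\|_P^2\le C\tau^{-s}$.

The squared $\mathbb F$-norm of a polynomial $w$ is $\mathbb E|w(h\zeta)|^2$, where the $\zeta_j$ are independent standard complex Gaussians. Cauchy's estimate for the generating function $e^{tx-t^2/2}$ on $|t|=\sqrt l$ gives $|\mathsf h_l(x)|\le e^{\sqrt l|x|+l/2}$. Since $\mathbb Ee^{|\zeta_j|^2/2}=2$ and $\mu_j^2,\sigma_j^2\le L$, for $l\ge1$ we get
$$\mathbb E\Big|\mathsf h_l\Big(\frac{h\zeta_j-\mu_j}{\sigma_j}\Big)\Big|^2\le2\exp\Big(l+\frac{2h^2l}{\sigma_j^2}+\frac{2|\mu_j|\sqrt l}{\sigma_j}\Big)\le e^{Cl/\sigma_j^2}.$$
Thus $\|\mathsf H_k\|_{\mathbb F}^2\le e^{C|k|_\sigma}$. The number of retained indices is at most
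$$e^\tau\prod_j(1-e^{-1/\sigma_j^2})^{-1}\le e^\tau\prod_j(1+\sigma_j^2)\le e^{\tau+L}.$$
As $\sum c_k^2\le C$, Cauchy–Schwarz gives $\|w\|_{\mathbb F}^2\le Ce^{C\tau}$. Choose $\tau=c\log n$ with $e^{C\tau}\le n^{1/4}$. $\Box$

### A.2 Proof of Theorem 4.1

*Proof of (i).* We may reveal $X$, since $W$ can be simulated from it. We may also take $p=1$, since further coordinates can be independent random signs with zero coefficients. Let $T$ be uniform. It suffices to find two sample laws, or mixtures of sample laws, whose slopes differ by a multiple of $r_n$ and whose total variation distance is at most $1/2$.

For the term $n^{-1/2}$, let $X$ be a random sign independent of $T$, and let $Y\in\{-1,1\}$ have conditional mean $\pm cn^{-1/2}X$.

For the other term, take $K=\lceil n^{1/\kappa}\rceil$ and $\ell=\lceil\nu\rceil$. Choose $[0,1]$-valued functions $\eta_0,\eta_1\in C_c^\infty(0,1)$ such that $(\int\eta_0)^d=1/2$ and $\eta_1=1$ on the support of $\eta_0$. Define the Thue–Morse signs by $\sum_{i<2^\ell}\tau_iz^i=\prod_{k<\ell}(1-z^{2^k})$. This polynomial has a zero of order $\ell$ at $1$. Therefore the functions
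$$\psi_e(t)=\sum_i\tau_i\eta_e(2^\ell t-i),\qquad e=0,1,$$
satisfy the hypothesis of Lemma A.7(b). Let $H_j$ and $S_j$ be the functions $F_j$ built from $\psi_0$ and $\psi_1$, respectively. For $N=K^d$ signs $\lambda_j$, put
$$H_\lambda=\sum_j\lambda_jH_j,\qquad S_\lambda=\sum_j\lambda_jS_j,\qquad\pi=\sum_j|H_j|.$$
Then $0\le\pi\le1$, $\int\pi=1/2$ and $H_\lambda=\pi S_\lambda$. Moreover, $S_\lambda^2=1$ wherever $\pi>0$.

Let $\epsilon_1=\pm c_0K^{-\alpha}$ and $\epsilon_2=\pm c_0K^{-\gamma}$. Take $X\in\{-1,0,1\}$ and $Y\in\{-1,1\}$ with
$$P(X=\pm1\mid T)=\tfrac12(\pi\pm\epsilon_2H_\lambda)(T),\qquad\mathbb E(Y\mid X,T)=-\epsilon_1\epsilon_2X+\epsilon_1S_\lambda(T).$$
This is model (1) with
$$\beta_0=-\epsilon_1\epsilon_2,\qquad m=\epsilon_1S_\lambda,\qquad g=\epsilon_2H_\lambda,\qquad \mathbf B\ge1/2-c_0^2.$$
The $H^t$ norms of $S_\lambda$ and $H_\lambda$ are $O(K^t)$, by scaling for integer $t$ and by interpolation otherwise. So the model belongs to $\mathcal P$ when $c_0$ is small.

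Direct multiplication gives
$$P(X=x,Y=y\mid T)=\begin{cases}\frac14\big[\pi+\{x\epsilon_2+y\epsilon_1(1-\epsilon_2^2)\}H_\lambda\big],&x=\pm1,\\[2pt]\frac12\big[1-\pi+y\epsilon_1(S_\lambda-H_\lambda)\big],&x=0.\end{cases}$$
There is no $xy$ term, because the slope exactly cancels the confounding. Convolving with $f_V$ gives the density of $(X,Y,Z)$, which has the form
$$p_0+\sum_j\lambda_j\big(u_j^{(1)}+u_j^{(2)}\big).$$
Here $u_j^{(1)}$ collects the terms containing $y$, and $u_j^{(2)}$ is the term containing $x\epsilon_2$. Reversing the sign of $\epsilon_e$ reverses $\beta_0$ and the $u_j^{(e)}$, and leaves the other terms unchanged.

Each pair $(x,y)$ has probability at least $1/8$. By Lemma A.7(a), all these densities and their convex combinations are at least $cq$. In the corresponding spaces $L^2(1/p)$, Lemma A.7(b) bounds the norms of the two Gram matrices by $\iota_1/n$ and $\iota_2/n$, where
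$$\iota_1=Cc_0^2K^{\kappa-2\alpha-2\nu-d},\qquad\iota_2=Cc_0^2K^{\kappa-2\gamma-2\nu-d}.$$

- If $\kappa=2\nu+2\alpha$, fix $\lambda$ and reverse $\epsilon_1$. The $\chi^2$ divergence for one observation is at most $4N\iota_1/n\le Cc_0^2/n$.
- If $\kappa=2\nu+2\gamma$, reverse $\epsilon_2$ instead, with the same bound.
- Otherwise $\kappa=2\nu+\alpha+\gamma+d/2$ and $|\alpha-\gamma|\le d/2$. Then $\iota_1,\iota_2\le Cc_0^2$ and $N\iota_1\iota_2\le Cc_0^4$. Draw $\lambda$ uniformly, reverse the amplitude with the smaller $\iota_e$, and apply Lemma A.6.

In each case the total variation distance is at most $1/2$ for small $c_0$, while the slopes differ by $2c_0^2K^{-\alpha-\gamma}$. $\Box$

*Proof of (ii).* By the definition of $\kappa$,
$$K^{-\alpha-\gamma}+K^{2\nu+d/2}/n+n^{-1/2}(1+K^{\nu-\alpha}+K^{\nu-\gamma})\le Cr_n. \tag{7}$$

If $\alpha+\gamma>d/2$, then $\delta=1-(2\nu+d)/\kappa$ is positive, and Lemma A.5 applies with $J\ge3/\delta$. Lemmas A.1(d), A.2 and A.3 bound the variance of $\phi_{a_K,a_K'}$, and we obtain
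$$(\widehat\Psi_1-\Psi)(A,A')=O_P\big\{K^{-s-s'}+K^{2\nu+d/2}/n+n^{-1/2}(1+K^{\nu-s}+K^{\nu-s'})\big\}. \tag{8}$$
This is $o_P(1)$ for the pair $(W,W^\top)$ and $O_P(r_n)$ for $(W,R)$. The claim for $\widehat\beta_1$ follows from (4).

For $\widehat\beta_3$, let $\mathbb P^{(1)},\mathbb P^{(2)}$ be the half-sample means. Then
$$\begin{aligned}\widehat u_1(A)^\top G^{-1}\widehat u_2(A')={}&\langle a_K,a_K'\rangle_P+(\mathbb P^{(1)}-\mathbb E)\{A\,\mathcal Da_K'(Z)\}+(\mathbb P^{(2)}-\mathbb E)\{A'\mathcal Da_K(Z)\}\\&+\{\widehat u_1(A)-u\}^\top G^{-1}\{\widehat u_2(A')-u'\}.\end{aligned}$$
The first term is $\langle a,a'\rangle_P+O(K^{-s-s'})$. The next two are bounded by Lemmas A.2 and A.3. The vectors in the last term are independent and centred, with covariances at most $CK^{2\nu}n^{-1}I$, so that term has second moment $O(K^{4\nu+d}/n^2)$. Thus (8) holds for $\widehat\Psi_3$ with no restriction on $K$.

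For $\widehat\beta_2$, write $\widehat\beta_2-\beta_0=\mathbf U_1^{-1}\mathbf U_2$, where $\mathbf U_1,\mathbf U_2$ are U-statistics with kernels
$$\widetilde\Lambda_{ij}\{(W_i-W_j)^{\otimes2}-2\Sigma_{uu}\},\qquad\widetilde\Lambda_{ij}\{(W_i-W_j)(R_i-R_j)+2\Sigma_{uu}\beta_0\}.$$
Integrating out $V_i,V_j$ replaces $\widetilde\Lambda_{ij}$ by $\Lambda_K(T_i-T_j)$. Since $\int_Q\Lambda_K(t-t')f(t')dt'\ge c$ on $Q$,
$$\mathbb E\mathbf U_1\succeq\mathbb E\{\Lambda_K(T_i-T_j)\operatorname{Var}(X_i\mid T_i)\}\succeq c\mathbf B.$$
For $s\le1$ we have $\|\mathcal Ea(\cdot+t)-\mathcal Ea\|_2\le C|t|^s$. Cauchy–Schwarz therefore gives
$$\mathbb E\mathbf U_2=\mathbb E\big[\Lambda_K(T_i-T_j)\{g(T_i)-g(T_j)\}\{m(T_i)-m(T_j)\}\big]=O(K^{-\alpha-\gamma}).$$

Both kernels are finite sums of terms $\widetilde\Lambda_{ij}F_iF_j'$, where $F,F'$ are functions of $(Y,W)$ with bounded second moments given $T$. Such a term has second moment at most $C\|\widetilde\Lambda\|_2^2\le CK^{4\nu+d}$. Its conditional mean given observation $i$ is $F_iw(Z_i)$, where
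$$|\mathcal Fw|=|\mathcal F\Lambda_K|\,|\varphi|^{-1}\,\big|\mathcal F\{f\,\mathbb E(F'\mid T=\cdot)\}\big|,$$
so that $\|w\|_2\le CK^\nu$. Hoeffding's decomposition bounds the variances by $C(K^{2\nu}/n+K^{4\nu+d}/n^2)$. When $\alpha+\gamma\le d/2$ we have $n\le K^{2\nu+d}$, so the second term dominates. Now apply (7). $\Box$

*Proof of (iii).* Condition (3) is equivalent to $2(\alpha+\gamma)\ge\kappa$. It implies $\alpha+\gamma>d/2$, so $\widehat\beta_1$ attains $n^{-1/2}$ by (ii). If (3) fails, then $\sqrt n\,r_n\to\infty$ and (i) applies. $\Box$

*Proof of (iv).* Replacing $\alpha,\gamma$ by $\min(\alpha,r),\min(\gamma,r)$ preserves the strict inequalities in (3). Lemma A.5 then applies with $\delta=2\nu/(4\nu+d)$, and its remainder is $o_P(n^{-1/2})$ for the pair $(W,R)$.

Put $t=\min(s,s')>\nu$. By Lemmas A.1(d) and A.3, the functions $a_K$, $a_K'$ and $a_Ka_K'$ are bounded in $H^t$ and converge in $L^2$ to $a$, $a'$ and $aa'$. By interpolation they converge in $H^\nu$. Lemma A.2 then gives $\phi_{a_K,a_K'}\to\phi_{a,a'}$ in mean square. The limit law follows from (4), (8) and the central limit theorem.

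The bound (6) also tends to zero. Hence the terms averaged in $\widehat\Psi_1(W,R)$ and $\widehat\Psi_1(W,W^\top)$ differ from the corresponding iid variables $\phi_{a,a'}$ by $o_P(1)$ in empirical mean square. Bilinearity, consistency of $\widehat\beta_1$ and the law of large numbers give the last claim. $\Box$

### A.3 Proof of Theorem 4.3

*Proof of (i) and (iii).* A Gaussian element $\xi$ with $\mathbb E\|\xi\|^2\le h^2/32$ satisfies $\mathbb E\exp(4\|\xi\|^2/h^2)\le e^{1/4}\sqrt2$. In both parts, therefore, $\mathbb E|\Phi_j|^4\le C$.

The law of $\mathcal V+\mathrm i\mathcal V'$ is invariant under multiplication by unit complex numbers. So $\mathbb Ew(\chi+\mathcal V+\mathrm i\mathcal V')=w(\chi)$ for every polynomial $w$. It follows that $\widehat u=\widehat u(A)$ and $\widehat G$ are unbiased for $u=\mathbb E\{A\Phi(\mathcal X)\}$ and $G=\mathbb E\,\Phi(\mathcal X)^{\otimes2}$. Their errors are $O_P(\rho)$ in the $\ell^2$ and Hilbert–Schmidt norms. Taking the positive part is a projection on a convex set containing $G$, so $\widehat G_+-G=O_P(\rho)$ as well.

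Let $\theta=(G+\rho I)^{-1}u$. Then $w=\theta^\top\Phi$ attains $\mathcal A(a)$. Define $\theta',w'$ likewise from $A'$, and put $H=\widehat G_++\rho I$. We have the identity
$$\widehat u^\top H^{-1}\widehat u'=\theta^\top\widehat u'+\widehat u^\top\theta'-\theta^\top H\theta'+(\widehat u-H\theta)^\top H^{-1}(\widehat u'-H\theta').$$
Here $\|H^{-1}\|\le1/\rho$ and
$$\widehat u-H\theta=\widehat u-u-(\widehat G_+-G)\theta=O_P\{\rho(1+|\theta|)\}.$$
Replacing $\widehat u,\widehat u',H$ by $u,u',G$ in the first three terms, we find
$$\begin{aligned}(\widehat\Psi_4-\Psi)(A,A')&=\langle a-w,a'-w'\rangle_P+O_P\{\rho(1+|\theta|)(1+|\theta'|)\}\\&=O_P\Big(\sqrt{\{\rho+\mathcal A(a)\}\{\rho+\mathcal A(a')\}}\Big).\end{aligned}$$
Together with (4), Lemma A.8 gives (i), and the bound $\mathcal A(a)\le\rho\|a\|_{\mathbb F}^2$ gives (iii). $\Box$

*Proof of (ii).* Again take $p=1$ and reveal $X$. For some unit vector $e$, the conditional law of $\xi=\langle\mathcal X,e\rangle$ given $\mathcal Z$ is Gaussian with a constant variance $v>0$. Otherwise $\mathcal Z$ would determine every coordinate of $\mathcal X$.

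Put $K^2=4v^{-1}\log n$, $\epsilon_1=c_0K^{-\alpha}$ and $\epsilon_2=\pm c_0K^{-\gamma}$. Let $X,Y\in\{-1,1\}$ satisfy
$$\mathbb E(X\mid\mathcal X)=\epsilon_2\cos K\xi,\qquad\mathbb E(Y\mid X,\mathcal X)=-\tfrac12\epsilon_1\epsilon_2X+\epsilon_1\cos K\xi.$$
Both models belong to $\mathcal G$ for small $c_0$ and large $n$. Given $\mathcal X$, the means of $X$ and $Y$ are bounded multiples of $\cos K\xi$, and the mean of $XY$ is $\frac12\epsilon_1\epsilon_2\cos2K\xi$. Given $\mathcal Z$, all three means are therefore $O(e^{-vK^2/2})=O(n^{-2})$.

These means determine the conditional law of $(X,Y)$. The two sample laws are thus at total variation distance $O(1/n)$, while their slopes differ by $c_0^2K^{-\alpha-\gamma}\asymp(\log n)^{-(\alpha+\gamma)/2}$. $\Box$
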